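# THE SHARP TAIL EXPONENT FOR SUMS OF BOUNDED QUADRATIC VARIATION CENTERED ONLY ON THEIR CURRENT VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer's deviation bound for martingales assumes only that each increment is centered given the current partial sum. We show that under this hypothesis his deterministic bounds on the increments cannot be replaced by a pathwise bound, as they can for true martingales. For $n$ steps and quadratic variation at most one, the worst-case probability of a deviation $t$ behaves like $t^{-2}\exp\left(-\frac34(2\pi^2t^4/n)^{1/3}\right)$, up to a factor $1\pm\epsilon$ in the exponent and constants depending on $\epsilon$. The upper bound holds for all $t>0$, and the matching example exists from $t=1$ up to a small multiple of $\sqrt n$. For $p>2$ the best constant in the upper Burkholder inequality has order $n^{1/4-1/(2p)}$.

*Key words and phrases:* Deviation bounds, weak martingales, Freedman's inequality, Burkholder's inequality.

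*Mathematics Subject Classification.* Primary 60E15, 60G48, 60F10.

## 1. Introduction

Let $X_1,\dots,X_n$ be integrable random variables with partial sums $S_i$, where $S_0=0$, and assume that

$$E[X_i\mid S_{i-1}]=0,\qquad i=1,\dots,n. \tag{1.1}$$

We study the largest possible value of $\Pr\{S_n\ge t\}$ when $\sum_iX_i^2\le1$. For $t\ge1$ and small compared with $\sqrt n$ it is given, in the sense of Theorem 2.1, by

$$t^{-2}e^{-I},\qquad I=I(n,t)=\frac34\left(\frac{2\pi^2t^4}{n}\right)^{1/3}. \tag{1.2}$$

The question comes from Theorem 4.2 of Maurer [6]. It says that $\Pr\{S_n\ge t\}\le e^{-t^2/2}$ if (1.1) holds and if $X_i\le b_i$ and $E[X_i^2\mid S_{i-1}]\le\sigma_i^2$ for constants with $\sum_i(\sigma_i^2+b_i^2)\le1$. No conditioning on the whole past is required. With constant bounds this weaker hypothesis costs nothing, because the Markov chain with the same one-step transitions is a martingale with the same marginals. This is the discrete form of Gyöngy's projection [5]. The refinements of Bentkus [1] and Pinelis [8], which give a constant multiple of the normal tail, therefore carry over.

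For martingales there is a second standard improvement, going back to Freedman [4]: the individual bounds may be random, provided that their sum is controlled along each path. We consider three conditions of this kind, with non-negative functions $b_i$ and $\sigma_i$.

- **(M)** $X_i\le b_i(S_{i-1})$, $E[X_i^2\mid S_{i-1}]\le\sigma_i(S_{i-1})^2$ and $\sum_i\left(\sigma_i(S_{i-1})^2+b_i(S_{i-1})^2\right)\le1$.
- **(P)** $|X_i|\le b_i(S_{i-1})$ and $\sum_ib_i(S_{i-1})^2\le1$.
- **(Q)** $\sum_iX_i^2\le1$.

A martingale has sub-Gaussian upper tails under (M) or (P), and exponential tails under (Q), uniformly in $n$. Under (1.1) all of this fails. In each case Chebyshev's inequality has the optimal order up to $t=n^{1/4}$, after which a stretched exponential decay sets in. For (P) and (Q) we find the exact constant in the exponent.

Nelson [7] studied weak martingales under the stronger condition $E[S_j\mid S_i]=S_i$ for all $i<j$. Pitman [9] varies the dependence structure of a martingale while keeping its marginals, and our example is in a similar spirit. I know of no earlier determination of the tails under (1.1) with a pathwise bound.

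Section 2 states the main result and proves the upper bound, and Section 3 constructs the example. Section 4 compares the result with the classical inequalities, and Section 5 treats moments. Relations between random variables are understood almost surely.

## 2. Statement of the Main Result and Proof of the Upper Bound

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for all $n\ge1$, with $I$ as in (1.2).*

(1) *If (1.1) and (Q) hold, then for all $t>0$*
$$\Pr\{S_n\ge t\}\le C\,t^{-2}e^{-(1-\epsilon)I}.$$

(2) *If $1\le t\le\sqrt n/C$, there are finitely valued $X_1,\dots,X_n$ satisfying (1.1) and (P) with*
$$\Pr\{S_n\ge t\}\ge C^{-1}t^{-2}e^{-(1+\epsilon)I}.$$

Since (P) implies (Q), both parts apply to both conditions.

The upper bound rests on a deterministic fact: a path of small quadratic variation needs many steps to reach its maximum and to leave it. Put $f(y)=e^y-1-y\ge0$ and $\kappa=1/(4\pi^2)$.

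**Lemma 2.2.** *For every $\delta>0$ there are $K,\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$, let $s_0,\dots,s_m$ be real, and let $q_i\ge|s_i-s_{i-1}|$ satisfy $\sum_iq_i^2\le1$. Then, with $u_i=e^{\beta s_i}$,*

$$\sum_{i=1}^mu_{i-1}q_i^2\le(1+\delta)\kappa\beta^2\sum_{i=1}^mf(\beta s_{i-1})+K(1+u_0+u_m). \tag{2.1}$$

*If only $q_i\ge(s_i-s_{i-1})_+$ is assumed, the same holds with $4\kappa$ in place of $\kappa$.*

*Proof.* Let $K>1$, let $A$ be the left side of (2.1), and put $U=\max_iu_i$. Since $A\le U$, we may assume $U>K(1+u_0+u_m)$. For $0<z\le1$ define

$$G(z)=\int_0^z\sqrt{w(1-w)}\;1\{w>K^{-1/2}\}\,\frac{dw}{w},$$

and put $z_i=u_i/U$. The sequence $G(z_i)$ starts at $0$, reaches $G(1)$ and ends at $0$.

Every $w$ between $z_{i-1}$ and $z_i$ lies in $[e^{-\beta}z_{i-1},e^\beta z_{i-1}]$. Therefore

$$|G(z_i)-G(z_{i-1})|\le\beta q_i\sqrt{z_{i-1}(e^\beta-z_{i-1})},$$

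and the left side vanishes unless $u_{i-1}>e^{-\beta}\sqrt K$. Let $T$ be the sum of those $u_{i-1}$ which exceed $e^{-\beta}\sqrt K$. Summation and the Cauchy–Schwarz inequality give

$$4G(1)^2\le\beta^2\,\frac TU\left(e^\beta-\frac AU\right).$$

Multiplying by $A$ and using $x(e^\beta-x)\le e^{2\beta}/4$, we obtain

$$A\le\frac{e^{2\beta}\beta^2\,T}{16\,G(1)^2}.$$

Now $G(1)\to\pi/2$ as $K\to\infty$, and $e^y/f(y)\to1$ as $y\to\infty$. So (2.1) holds for large $K$ and small $\beta_0$. In the one-sided case we sum only over the upward steps, along which $G$ gains at least $G(1)$. This costs a factor $4$. □

*Proof of Theorem 2.1 (1).* Put $m_i=Ef(\beta S_i)=Ee^{\beta S_i}-1$. By (1.1) and Jensen's inequality, $m_i$ is non-decreasing. Since $X_i\le1$, Taylor's formula and (1.1) give

$$m_i-m_{i-1}\le\tfrac12e^\beta\beta^2E\left[e^{\beta S_{i-1}}X_i^2\right]. \tag{2.2}$$

Fix a small $\delta>0$, and set $L=\lfloor\delta\beta^{-4}\rfloor$ and $\omega=(1+2\delta)\kappa\delta/2$. Let $0\le a<b\le n$ with $b-a\le L$. We sum (2.2) and apply Lemma 2.2 to $S_a,\dots,S_b$ with $q_i=|X_i|$. If $\beta$ is small enough in terms of $\delta$, this gives

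$$m_b-m_a\le\tfrac12e^\beta\beta^2\left[(1+\delta)\kappa\beta^2Lm_b+K(3+2m_b)\right]\le\omega m_b+2K\beta^2.$$

Thus $m_i+2K\beta^2/\omega$ grows by a factor of at most $(1-\omega)^{-1}$ in $L$ steps, and

$$m_n\le\frac{2K\beta^2}{\omega}(1-\omega)^{-1-n/L}.$$

Choosing $\delta$ small, we find $C_1,\beta_1>0$, depending only on $\epsilon$, such that

$$Ef(\beta S_n)\le C_1\beta^2\exp\left((1+\epsilon)\frac{n\beta^4}{8\pi^2}\right),\qquad0<\beta\le\beta_1. \tag{2.3}$$

Take $\beta=(2\pi^2t/n)^{1/3}$, so that $\beta t=4I/3$ and $n\beta^4/(8\pi^2)=I/3$. Suppose first that $I\ge1$ and $\beta\le\beta_1$. Then $f(\beta t)\ge e^{\beta t}/3$, and Markov's inequality gives

$$\Pr\{S_n\ge t\}\le3C_1(4I/3)^2\,t^{-2}e^{-(1-\epsilon/3)I},$$

which implies the claim.

In the remaining cases we may assume $t\le\sqrt n$, because $S_n\le\sqrt n$. Then $\beta>\beta_1$ forces $n$, and hence $I$, to be bounded in terms of $\epsilon$. For bounded $I$ the claim follows from Chebyshev's inequality, since (1.1) gives $ES_n^2=\sum_iEX_i^2\le1$. □

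## 3. The Example

Up to a random sign, each path of the example climbs to a peak with increasing steps. It then either stops or descends with decreasing steps. A single path is far from centered, but at each positive position and each time the ascending and descending paths balance exactly. The first lemma reduces this balance to one inequality for the mass $\varphi(y,s)$ of the paths which peak at height $y$ at time $s$.

**Lemma 3.1.** *Let $k_1\ge k_2\ge\cdots$ be positive integers, and put $d_j=k_1+\dots+k_j$, $d_0=0$. For integers $y\ge1$ and $s\ge0$ let $\varphi(y,s)\ge0$ be non-increasing in $y$, non-decreasing in $s$, and zero for $s\le2y$. Suppose that $Z=\sum_{s\le2n}\sum_y\varphi(y,s)>0$ and that for all $y,i\ge1$*

$$\sum_{j\ge1}\Big[\varphi(y+d_j-k_j,\,i+j-1)+\varphi(y+d_j+k_j,\,i+j-1)-2\varphi(y+d_j,\,i+j)\Big]\ge0. \tag{3.1}$$

*Then there are finitely valued random variables $Y_0,\dots,Y_n$ with $Y_0=Y_1=0$ such that*

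(1) *the law of $Y_i-Y_{i-1}$ given $Y_{i-1}$ is symmetric;*

(2) $\sum_{i\le n}(Y_i-Y_{i-1})^2\le2\sum_{j\le n}k_j^2$;

(3) *for every $h>0$,*
$$\Pr\{Y_n\ge h\}\ge\frac1{2Z}\sum_{j=0}^n\ \sum_{y\ge h+d_j}\varphi(y,n+j).$$

*Proof.* Since $d_j\ge j$, the sum in (3.1) has finitely many non-zero terms. Put $w_j(y,i)=\varphi(y+d_j,i+j)$ and

$$e_1(y,i)=w_1(y,i),\qquad e_j(y,i)=w_j(y,i)-w_{j-1}(y+k_{j-1},i-1)\quad(j\ge2).$$

The monotonicity of $\varphi$ and of $(k_j)$ gives $e_j\ge0$. By telescoping, the left side of (3.1) equals $\varphi(y,i)-\sum_je_j(y,i)$. Hence $\sum_je_j\le\varphi$.

For each $(y,s)$ give mass $\varphi(y,s)$ to the ascending path

$$i\mapsto(y-d_{s-i})_+,\qquad0\le i\le s.$$

If its mass is positive, this path is at $0$ at times $0$ and $1$. At time $s$ we split the mass. For each $j$, a portion $e_j(y,s)$ takes the steps $-k_j,-k_{j+1},\dots$ until its position is at most $0$, and then stops. The remainder stays at $y$.

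Fix $y\ge1$ and a time $i$. The mass at $y$ which is about to take the ascending step of index $j$ has its peak at $(y+d_j,i+j)$, so it equals $w_j(y,i)$. The mass at $y$ which is about to take the descending step of index $j$ also equals $w_j(y,i)$, by induction on $i$. Indeed, both quantities vanish at $i=0$. For $i\ge1$ the descending mass consists of $e_j(y,i)$ and, if $j\ge2$, of the mass $w_{j-1}(y+k_{j-1},i-1)$ arriving from above. Thus the next step is symmetric at every positive position. At negative positions it is zero.

A path with $s>2n$ has $y<s/2<s-n\le d_{s-n}$, so it stays at $0$ up to time $n$. Discard these paths, divide the remaining masses by $Z$, and multiply the whole path by an independent random sign. The next step is now symmetric at $0$ as well, which proves (1).

Each index $j$ is used at most once in the ascent and once in the descent, for a step of size at most $k_j$. As $(k_j)$ is non-increasing, (2) follows. For (3), count the paths with positive sign and peak time $n+j$. □

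We now choose the steps and the masses. The steps are suggested by the case of equality in the Cauchy–Schwarz inequality of Lemma 2.2. Put $\rho(z)=\sqrt{e^z-1}$ and define $D$ on $[0,\infty)$ by

$$\tau=\int_0^{D(\tau)}\rho(z)\,dz.$$

Then $D'=1/\rho(D)$, so $D$ is increasing and concave. Direct calculation gives

$$\int_0^\infty D'(\tau)^2d\tau=\int_0^\infty\frac{dz}{\rho(z)}=\pi,\qquad\frac1\rho=2\rho'-\rho. \tag{3.2}$$

From $\sqrt z\le\rho(z)\le e^{z/2}$ we also get

$$D(\tau)\le(3\tau/2)^{2/3},\qquad e^{-D(\tau)}\le4/\tau^2. \tag{3.3}$$

Let $\alpha=3/4$. For $0<\eta<1$, $1<c<2$ and an integer $N$, put $g=10\eta^2$ and

$$k_j=\left\lceil\frac{D(j\eta)-D((j-1)\eta)}{g}\right\rceil,\qquad\varphi(y,s)=e^{-\alpha gy}\,(c\eta^2s-gy)_+^N. \tag{3.4}$$

**Lemma 3.2.** *For every $c\in(1,2)$ there are $N\ge4$ and $\eta_0>0$ such that (3.4) satisfies (3.1) for all $y,i\ge1$ and all $\eta\le\eta_0$.*

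*Proof.* We first choose $N$. The polynomial

$$P(\lambda)=\lambda^2(2\lambda-1)-2c(\lambda-\alpha)=(\lambda-1)^2(2\lambda+3)+(4-2c)(\lambda-\alpha)$$

is positive on $[\alpha,\infty)$. Write $P(\alpha+\lambda)=\sum_{l=0}^3p_l\lambda^l$. For some $\gamma>0$ this is at least $2\gamma(1+\lambda^3)$ on $[0,\infty)$. The coefficients of

$$P_N(\lambda)=\sum_{l=0}^3p_l\,\frac{N(N-1)\cdots(N-l+1)}{N^l}\,\lambda^l$$

converge to the $p_l$, so we can fix $N\ge4$ with $P_N\ge\gamma$ on $[0,\infty)$. This device comes from the proof of Pólya's theorem on positive forms [10]. For $r>0$ the function $\psi_r(z)=e^{-\alpha z}(1-z/r)_+^N$ is of class $C^3$, and

$$P(-d/dz)\,\psi_r(z)=P_N\!\left(\frac N{r-z}\right)\psi_r(z)\ge\gamma\,\psi_r(z),\qquad z<r. \tag{3.5}$$

Fix $y$ and $i$, and put

$$r=c\eta^2i-gy,\qquad x_j=gk_j,\qquad z_j=gd_j,\qquad a_j=c\eta^2j.$$

The definition of $k_j$ gives

$$D(j\eta)\le z_j\le D(j\eta)+jg,\qquad a_j\le z_j/5,\qquad a_1\le x_j/5. \tag{3.6}$$

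*The case $r<1/4$.* We show that each term of (3.1) is non-negative. Put $r_j=r+a_j-z_j$. If $r_j\le0$, nothing is subtracted in the $j$-th term. If $r_j>0$, then (3.6) gives $r_j<1/4$ and $D(j\eta)\le z_j<5/16<\ln2$. Hence $x_j\ge\eta D'(j\eta)\ge\eta$, and so $x_j^2\ge2a_1r_j$.

Put $A=r_j-a_1+x_j$ and $B=(r_j-a_1-x_j)_+\le A$. The $j$-th term is a positive multiple of

$$e^{\alpha x_j}A^N+e^{-\alpha x_j}B^N-2r_j^N\ \ge\ A^N+B^N-2r_j^N.$$

By the power mean inequality it suffices to check that $A^2+B^2\ge2r_j^2$. If $B>0$, then

$$A^2+B^2=2(r_j-a_1)^2+2x_j^2\ge2r_j^2.$$

If $B=0$, then $r_j\le6x_j/5$, so $A\ge r_j+4x_j/5\ge5r_j/3$, which also suffices.

*The case $r\ge1/4$.* Put $F(z,a)=e^{-\alpha z}(1+(a-z)/r)_+^N$. On the convex set $\{z\ge a\ge0\}$ the partial derivatives of $F$ up to order three are $O(e^{-\alpha z})$, uniformly in $r\ge1/4$. By (3.6), all points used below lie in this set.

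After division by $e^{-\alpha gy}r^N$, the $j$-th term of (3.1) becomes

$$\begin{aligned}T_j&=F(z_j-x_j,a_{j-1})+F(z_j+x_j,a_{j-1})-2F(z_j,a_j)\\&=x_j^2F_{zz}(\xi_j,a_{j-1})-2c\eta^2F_a(z_j,a_j'),\end{aligned}$$

for some $\xi_j\in[z_j-x_j,z_j+x_j]$ and $a_j'\in[a_{j-1},a_j]$. Hence, with $j=\lceil\tau/\eta\rceil$ under the integral,

$$\frac1\eta\sum_jT_j=\int_0^\infty\left[(x_j/\eta)^2F_{zz}(\xi_j,a_{j-1})-2cF_a(z_j,a_j')\right]d\tau. \tag{3.7}$$

Let $\eta\to0$ with $\tau>0$ fixed. Then $x_j/\eta\to D'(\tau)$, both $\xi_j$ and $z_j$ tend to $D(\tau)$, and $a_j\to0$. By the derivative bounds, the integrand converges uniformly in $r\ge1/4$.

Concavity gives $x_j/\eta\le D(\tau)/\tau+10\eta$, and we have $\xi_j,z_j\ge D(\tau)-x_1$. So, uniformly in $r$ and $\eta$, the integrand is bounded in absolute value by a constant times

$$\left(1+D(\tau)^2/\tau^2\right)e^{-3D(\tau)/4}.$$

This function is integrable by (3.3). Also $F(z,0)=\psi_r(z)$ and $F_a(z,0)=-\psi_r'(z)-\alpha\psi_r(z)$. By dominated convergence and the substitution $z=D(\tau)$, the expression (3.7) converges, uniformly in $r\ge1/4$, to

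$$\int_0^\infty\left[\frac{\psi_r''}{\rho}+2c\rho\,(\psi_r'+\alpha\psi_r)\right]dz=\int_0^\infty\rho\left[-2\psi_r'''-\psi_r''+2c(\psi_r'+\alpha\psi_r)\right]dz.$$

The equality uses (3.2) and integration by parts, with $\rho(0)=0$. The last bracket is $P(-d/dz)\psi_r$. By (3.5) the limit is therefore at least

$$\gamma\int_0^\infty\rho\,\psi_r\,dz\ge\gamma\int_0^\infty\rho\,\psi_{1/4}\,dz>0.$$

Thus $\sum_jT_j>0$ for all $r\ge1/4$ once $\eta$ is small enough. □

To pass from (Q) to (P), we record the size of the next step in a small perturbation of the position.

**Lemma 3.3.** *Let $X_1=0,X_2,\dots,X_n$ be finitely valued with $\sum_iX_i^2<1$, and let the law of $X_i$ given $S_{i-1}$ be symmetric. Then there are finitely valued sequences satisfying (1.1) and (P) whose partial sums are uniformly as close to the $S_i$ as we wish.*

*Proof.* Put $X_{n+1}=0$ and $h_i=\theta(i+|X_{i+1}|)$ for a small $\theta>0$. Then $0=h_0<h_1<\dots<h_n$. Conditionally on the whole sequence $X$, let $\zeta_0=0$ and let $\zeta_i=\pm h_i$ with probabilities $(1\pm\zeta_{i-1}/h_i)/2$ given the earlier values. Given $X$, this is a martingale with mean zero. So for each $i\ge1$ the sign of $\zeta_i$ is uniform and independent of $X$.

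Put $S_i'=S_i+\zeta_i$. For small $\theta$ the variable $S_i'$ determines both $S_i$ and $\zeta_i$. It therefore generates the same $\sigma$-algebra as $(S_i,|X_{i+1}|,\operatorname{sign}\zeta_i)$. Consequently

$$E[X_{i+1}\mid S_i']=E\big[X_{i+1}\,\big|\,S_i,|X_{i+1}|\big]=0,\qquad E[\zeta_{i+1}-\zeta_i\mid S_i']=0,$$

which gives (1.1) for $S'$. Finally $|S_i'-S_{i-1}'|\le|X_i|+2\theta(n+1)$. The right side is a function of $S_{i-1}'$, and the squares of these bounds sum to at most $1$ for small $\theta$. □

*Proof of Theorem 2.1 (2).* Choose $\delta>0$ with $(1+3\delta)^3\le1+\epsilon$. Put $c=2/(1+\delta)$ and take $N,\eta_0$ from Lemma 3.2. All constants below depend only on $\epsilon$. Assume first that

$$t^4\ge A_0n\quad\text{and}\quad t\le\sqrt n/C_0, \tag{3.8}$$

where $A_0$ and $C_0$ are large. Define $\eta>0$ and $R$ by

$$R=cn\eta^2=(1+3\delta)\sqrt{2\pi\eta}\;t.$$

Solving these equations gives

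$$R^3=\frac{4\pi^2(1+3\delta)^4t^4}{cn},\qquad n\eta^3=\frac{2\pi(1+3\delta)^2t^2}{c^2n},\qquad n\eta=\frac{2\pi(1+3\delta)^2t^2}{cR}. \tag{3.9}$$

In particular $\alpha R\le(1+3\delta)^2I$. We choose $A_0$ so that $R>5(1+3\delta)/\delta$. We choose $C_0$ so that $n\eta^3\le\delta^2/100$ and $\eta\le\min(\eta_0,1/20)$. Then also $n\ge1/\eta$.

The data (3.4) have the monotonicity and support properties required in Lemma 3.1, and they satisfy (3.1) by Lemma 3.2. Let $Y$ be the resulting sequence and put

$$S_i=\frac{gY_i}{(1+2\delta)\sqrt{2\pi\eta}}.$$

By (3.2) and the inequalities of Minkowski and Cauchy–Schwarz,

$$\Big(\sum_{j\le n}g^2k_j^2\Big)^{1/2}\le\sqrt{\pi\eta}+g\sqrt n\le(1+\delta)\sqrt{\pi\eta}.$$

So $\sum_iX_i^2<1$ by Lemma 3.1 (2). By the lower bound on $R$, the inequality $gY_n\ge R-5$ implies $S_n>t$.

We apply Lemma 3.1 (3) with $h=(R-5)/g$. For $0\le j\le1/\eta$ we have $gd_j\le D(1)+10\eta\le2$. At least $1/g$ integers $y$ satisfy $R-3\le gy\le R-1$, and each of them has $y\ge h+d_j$ and $\varphi(y,n+j)\ge e^{-\alpha R}$. Moreover $Z\le2n(2R)^N/(\alpha g)$. Together with (3.9) this gives

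$$\Pr\{S_n>t\}\ge\frac{\alpha\,e^{-\alpha R}}{4n\eta\,(2R)^N}\ge c_1t^{-2}e^{-(1+\delta)\alpha R}\ge c_1t^{-2}e^{-(1+\epsilon)I}$$

for some $c_1>0$. Lemma 3.3 now yields a sequence satisfying (1.1) and (P) with the same lower bound.

It remains to treat $t^4<A_0n$. Put $t'=\max(t,t_0)$ and $n'=\lfloor t'^4/A_0\rfloor$. If the constant $t_0$ is large, the pair $(n',t')$ satisfies (3.8) and $I(n',t')$ is bounded. If $C$ is large, then $n\ge C^2\ge t_0^4/A_0$, so $n'\le n$. The example for $(n',t')$, continued by zero increments, reaches $t$ with probability at least a constant times $t'^{-2}\ge t_0^{-2}t^{-2}$. □

For the direct extension (M) of Maurer's hypothesis, the same arguments determine the exponent up to a constant factor.

**Corollary 3.4.** *There is an absolute constant $C$ such that, for $1\le t\le\sqrt n/C$,*

$$C^{-1}t^{-2}e^{-2I}\le\sup\Pr\{S_n\ge t\}\le C\,t^{-2}e^{-I/2},$$

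*where the supremum is over all sequences satisfying (1.1) and (M). The upper bound holds for all $t>0$.*

*Proof.* For the lower bound take the example for $\sqrt2\,t$, divide it by $\sqrt2$, and put $\sigma_i=b_i$. Here $I(n,\sqrt2\,t)=4^{1/3}I$.

For the upper bound put $q_i^2=\sigma_i(S_{i-1})^2+b_i(S_{i-1})^2$. We still have $X_i\le1$, $S_n\le\sqrt n$ and $ES_n^2\le1$. By conditioning on $S_{i-1}$ we may replace $X_i^2$ by $q_i^2$ in (2.2). The one-sided case of Lemma 2.2 then gives (2.3) with $4n$ in place of $n$ on the right. The rest of that proof applies with $I(4n,t)=4^{-1/3}I$.

Since $4^{1/3}<2$, a small fixed $\epsilon$ gives both claims. □

## 4. Comparison to Other Bounds

Suppose for a moment that $(S_i)$ is a martingale. Under (M), the argument of Lemma 4.1 in [6], applied conditionally on the whole past, shows that for $\beta\ge0$

$$\exp\Big(\beta S_i-\frac{\beta^2}2\sum_{l\le i}\big(\sigma_l(S_{l-1})^2+b_l(S_{l-1})^2\big)\Big)$$

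is a supermartingale. Hence $\Pr\{S_n\ge t\}\le e^{-t^2/2}$. Freedman's inequality [4] gives $\exp(-t^2/(2+2t/3))$ under (M) or (P). Under (Q), Burkholder's inequality [2] gives $\|S_n\|_p\le p-1$ for $p\ge2$, and thus exponential tails. If the increments are also conditionally symmetric, de la Peña's inequality [3] gives $e^{-t^2/2}$.

None of these tail bounds survives under (1.1), even with different constants. For $t\le\sqrt n$ we have $I\le3t^{2/3}$, so throughout its range the example has a tail of at least a constant times $t^{-2}\exp(-6t^{2/3})$. Symmetry of $X_i$ given $S_{i-1}$ does not help under (Q), since the example has this property before Lemma 3.3 is applied.

Two classical bounds do remain valid under (1.1) and (Q). Maurer's theorem with the constants $\sigma_i=b_i=1$ gives $\exp(-t^2/(4n))$. This is at least $e^{-1/4}$ on the whole range $t\le\sqrt n$ of possible deviations. Chebyshev's inequality gives $t^{-2}$. By Theorem 2.1 this has the optimal order for $1\le t\le n^{1/4}$ and large $n$, and it can be improved by an unbounded factor as soon as $t/n^{1/4}\to\infty$.

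## 5. Moments

The example also determines how the constant in Burkholder's inequality grows with the number of steps.

**Theorem 5.1.** *Let $p>2$, and let $K_p(n)$ be the least constant such that*

$$\|S_n\|_p\le K_p(n)\,\Big\|\Big(\sum_iX_i^2\Big)^{1/2}\Big\|_p$$

*for all $X_1,\dots,X_n\in L^p$ satisfying (1.1). Then $K_p(n)/n^{1/4-1/(2p)}$ lies between two positive constants depending only on $p$.*

*Proof.* For large $n$, Theorem 2.1 (2) with $t=n^{1/4}$ gives a sequence satisfying (1.1) and (Q) for which $E|S_n|^p$ is at least a constant times $n^{(p-2)/4}$. Together with $K_p(n)\ge1$ this proves the lower bound.

For the upper bound put $V=\sum_iX_i^2$ and $M=\max_i|S_i|$. As for martingales, Taylor's formula and (1.1) give

$$E|S_n|^p\le\tfrac12p(p-1)\,E\left[M^{p-2}V\right]. \tag{5.1}$$

On a path with $M>0$, choose $b$ with $|S_b|=M$, and let $a<b$ be the last earlier index with $|S_a|<M/2$. Then $(M/2)^2\le(b-a)V$, and $|S_i|\ge M/2$ for $a<i\le b$. Hence

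$$(M/2)^{p+2}\le V\sum_i|S_i|^p.$$

By Jensen's inequality $E|S_i|^p$ is non-decreasing in $i$. Hölder's inequality therefore gives

$$E\left[M^{p-2}V\right]\le2^{p-2}\left(nE|S_n|^p\right)^{\frac{p-2}{p+2}}\left(EV^{p/2}\right)^{\frac4{p+2}}.$$

Inserting this in (5.1) and solving for $E|S_n|^p$, we obtain $E|S_n|^p\le C_p\,n^{(p-2)/4}\,EV^{p/2}$. □

## 6. Conclusion

In Maurer's martingale inequality one may condition on the current sum alone, or one may replace the constant bounds by a pathwise bound. Doing both leads to tails of the form (1.2), with the exact constant under (P) and (Q). We have not determined the exact constant under (M), nor the exact exponent when $t$ is a fixed fraction of $\sqrt n$. We also do not know how much of this behaviour persists under Nelson's stronger condition.
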